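# Disconnection-aware Attack Detection and Isolation: Exact Solvability Conditions and Residual Generator Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an attacked subsystem is cut off from a networked control system, its local residual generator is cut off too, and the other generators must keep working without redesign. Sasahara, Ishizaki, Imura, and Sandberg achieved attack detection in this setting for networks that remain stable, and attack isolation under an additional local rank condition. This paper gives necessary and sufficient conditions for both tasks, assuming an exactly known linear plant and instantaneous messages of unrestricted dimension. Detection is possible if and only if no admissible configuration has an undetectable attack. Isolation is possible if and only if the same holds for every strongly connected component of every such configuration. Plant stability is not needed, and the decay rate is assignable.

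With bidirectional communication the two conditions coincide, and $nm$ states and polynomially many messages suffice for a plant with $n$ states and $m$ attack channels. Some networks need $nm$ states even with a centralized generator. A single one-way link can force $2^{N-2}$ states for $N$ subsystems. Finally, for bidirectional networks that are detectable (for detection) or have no unstable or infinite zeros (for isolation), we give a design whose local size depends only on local dimensions and a condition number.

## I. Introduction

An alarm is only the first step in responding to an attack on a physical network. The operator must also find the compromised part and contain it, often by disconnecting it. Disconnection changes the plant, so a model-based monitor can become invalid while the incident is still in progress.

Sasahara *et al.* [1] formulated this difficulty as a design problem. Each subsystem carries a fixed linear residual generator, and the generators communicate along the physical links. The only permitted reconfiguration is *separation*: the generators of disconnected subsystems are removed.

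Theorem 1 of [1] achieves detection when every admissible configuration is stable and free of undetectable attacks, and every subsystem admits a stable local observer. The generator contains an open-loop copy of the network and therefore retains its modes. Theorem 2 of [1] adds isolation under the condition

$$
\operatorname{rank}[\,G_{y_ia_i}\ \ G_{y_iv_i}\,]=\dim a_i+\operatorname{rank}G_{y_iv_i},\tag{1}
$$

where $G_{y_ia_i}$ and $G_{y_iv_i}$ map the local attack and the incoming interaction to the local measurement. For the architecture used there, (1) is also necessary under a right-invertibility hypothesis.

This paper shows that neither stability nor (1) is required by the problem itself, and determines what is required.

### Contribution

First, we characterize solvability of both problems of [1] on arbitrary directed graphs (Theorem 1). Second, for bidirectional networks, and more generally for configurations whose links all lie on cycles, we give one isolating generator of polynomial size, although there may be exponentially many configurations (Theorem 2). Third, for bidirectional networks with a stable centralized estimator of normalized gain at most $\kappa$ in each configuration, we give local generators whose size depends only on $\kappa$ and local dimensions (Theorem 3). Fourth, we show that the order in Theorem 2 is optimal in the worst case, and that one-way links can force exponential order (Theorem 4).

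Our designs use larger messages than that of [1], which remains the cheaper choice when its hypotheses hold and the plant is fast enough.

### Related Work

The closest work is [1], which builds on retrofit control [2]. The distributed detectors of [3], [4] impose small-gain-type conditions. The identification procedure of [3] and the monitor of [5] rest on local unknown-input decoupling. Distributed observers that tolerate the loss of agents are given in [6], and per-node rank conditions for unknown-input observers have recently been relaxed in [7], [8]. Those three papers estimate the state of a fixed plant, whereas here the plant changes with the set of agents. For one fixed plant and a centralized generator, the solvability conditions are classical [9].

We borrow several tools:

- parity relations [10];
- the Cayley–Hamilton argument for preserving structure under inversion, as in [11];
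- the division-free determinant of [12];
- the isolation lemma of [13], with the product over weights used in [14];
- Chebyshev-accelerated Landweber iteration [15];
- the small-gain correction of an approximate inverse, familiar from robust system level synthesis [16].

### Organization and Notation

Section II states the problems, Section III gives the designs, and Section IV proves lower bounds. Section V treats a distribution network, and Section VI concludes.

A rational matrix is *left invertible* if it has full column rank over the rational functions. The norm $\|\cdot\|$ is the spectral norm. A subscript $\mathcal I$ selects the rows and columns belonging to the nodes in $\mathcal I$. Such submatrices are padded with zeros when sizes must match.

## II. Problem Formulation: Detection and Isolation under Separation

### A. Networked System and Residual Generator

As in [1], consider $N\ge2$ subsystems, also called nodes:

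$$
\Sigma_i:\quad
\begin{aligned}
\dot x_i&=A_ix_i+B_ir_i+U_iv_i+X_ia_i,\\
y_i&=C_ix_i+D_ir_i+V_iv_i+Y_ia_i,\\
w_i&=E_ix_i+F_ir_i+W_iv_i+Z_ia_i.
\end{aligned}\tag{2}
$$

Here $r_i$ is a known reference, $y_i$ a measurement, and $a_i$ an attack. A *configuration* is the set $\mathcal I$ of nodes that remain connected. They interact through $v_{\mathcal I}=L_{\mathcal I}w_{\mathcal I}$. We take $L$ constant, since the $i$th block row of a proper dynamic $L$ can be absorbed into $\Sigma_i$. Unindexed letters $A,B,\dots$ denote block diagonal matrices. Put

$$
n=\sum_i\dim x_i,\qquad m=\sum_i\dim a_i,\qquad \nu_i=\dim(x_i,w_i,y_i,a_i),\qquad \nu=N+\sum_i\nu_i.
$$

A family $\mathfrak I$ of admissible configurations is given. Each is assumed *well-posed*, meaning that $I-W_{\mathcal I}L_{\mathcal I}$ is nonsingular. Let $T_{\mathcal I}$ be the transfer matrix from $a_{\mathcal I}$ to $y_{\mathcal I}$. There is no undetectable attack from the zero initial state exactly when $T_{\mathcal I}$ is left invertible [1, Lemma 1].

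The communication graph $\mathcal G$ contains the edge $j\to i$ whenever $i\ne j$ and $L_{ij}\neq0$. It may contain other edges; the setting of [1] is the case where it does not. It is *bidirectional* if the reverse of every edge is an edge. The *components* of $\mathcal I$ are the strongly connected components of the induced graph $\mathcal G_{\mathcal I}$.

A *generator* consists of proper linear time-invariant systems and a communication system,

$$
R_i:(y_i,r_i,\hat v_i)\mapsto(\epsilon_i,\hat w_i),\qquad \hat v_{\mathcal I}=\hat L_{\mathcal I}\hat w_{\mathcal I},\tag{3}
$$

where an off-diagonal block $\hat L_{ij}$ vanishes unless $j\to i$ is an edge. Neither $R_i$ nor $\hat L$ depends on $\mathcal I$. The *order* is the total number of states. Write $\epsilon_{\mathcal I}=R^y_{\mathcal I}y_{\mathcal I}+R^r_{\mathcal I}r_{\mathcal I}$.

### B. Detection and Isolation Problems

Both problems ask for a generator that, for every $\mathcal I\in\mathfrak I$, is well-posed and has stable $R^y_{\mathcal I}$ and $R^r_{\mathcal I}$. From zero initial states and for all references, it must also satisfy the following.

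**Problem 1 (Detection).** $\epsilon_{\mathcal I}\ne0$ if and only if $a_{\mathcal I}\neq0$.

**Problem 2 (Isolation).** For each $i\in\mathcal I$, $\epsilon_i\neq0$ if and only if $a_i\neq0$.

These are the problems of [1] without its stability assumption. After a disconnection the initial states are generally nonzero, so we also control transients.

**Definition 1.** A generator has *decay rate* $\alpha\geq0$ in $\mathcal I$ if its eigenvalues have real part less than $-\alpha$, and arbitrary initial states of the plant and the generator contribute $O(e^{-\alpha t})$ to $\epsilon_{\mathcal I}$.

### C. Pencil Representation

With $z=(x,w,a)$ and $b=(Br,Fr,y-Dr)$, the plant equations read

$$
P_{\mathcal I}(s)z_{\mathcal I}=b_{\mathcal I}+(x_{\mathcal I}(0),0,0),\tag{4}
$$

$$
P(s)=\left[\begin{array}{cc|c}sI-A&-UL&-X\\-E&I-WL&-Z\\ \hline C&VL&Y\end{array}\right]
=\begin{bmatrix}P^{11}&P^{12}\\P^{21}&P^{22}\end{bmatrix}.
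$$

Each row or column $p$ belongs to a node $o(p)$, and node $i$ can compute $b_i$. An entry $P_{pq}$ is nonzero only if $o(q)=o(p)$ or $o(q)\to o(p)$ is an edge.

Well-posedness gives $\det P^{11}_{\mathcal I}\not\equiv0$, and

$$
T_{\mathcal I}=P^{22}_{\mathcal I}-P^{21}_{\mathcal I}(P^{11}_{\mathcal I})^{-1}P^{12}_{\mathcal I}.\tag{5}
$$

Thus $P_{\mathcal I}$ is left invertible if and only if $T_{\mathcal I}$ is. A topological ordering of the components makes all these matrices block triangular. Hence every component $\mathcal C$ is well-posed, and the corresponding diagonal block of $T_{\mathcal I}$ is $T_{\mathcal C}$.

## III. Proposed Residual Generator Design

### A. Parity Relations Computed through the Network

A message routed through a separated node is lost. A fixed linear communication pattern therefore has a gain that depends on the configuration. We design this dependence so that the network always evaluates a valid parity relation.

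A *scheme* is a finite acyclic signal-flow graph with constant real gains. Each vertex is hosted by a node, and each arc stays within one host or follows an edge of $\mathcal G$. In configuration $\mathcal I$, the vertices hosted outside $\mathcal I$ are deleted. The gain between two vertices is the sum, over surviving paths, of the products of the arc gains.

A function of $\mathcal I$ is *realizable from $j$ to $i$* if it is such a gain, with input at $j$ and output at $i$. Only configurations containing $i$ and $j$ matter. Parallel and series connections realize linear combinations and products. The numbers of arcs add, up to a constant per operation.

A family of polynomial matrices $\Lambda_{\mathcal I}(s)$ is *realizable* if every coefficient of every entry $(p,q)$ is realizable from $o(q)$ to $o(p)$. The identity and $P_{\mathcal I}$ are realizable. Realizability is preserved by sums, matrix products, and multiplication by a fixed polynomial.

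**Lemma 1.** Let $\Lambda_{\mathcal I}$ be realizable with degree at most $k$, and let $\lambda>0$. Then

$$
\epsilon_{\mathcal I}=(s+\lambda)^{-k}\Lambda_{\mathcal I}(s)b_{\mathcal I}
$$

is implemented by a generator (3) in which $R_i$ has order $k\dim\epsilon_i$ and all eigenvalues equal $-\lambda$. In every well-posed configuration with $\Lambda_{\mathcal I}P_{\mathcal I}=[\,0\ \ 0\ \ \Theta_{\mathcal I}\,]$, the zero-state response is $\epsilon_{\mathcal I}=(s+\lambda)^{-k}\Theta_{\mathcal I}a_{\mathcal I}$, and every $\alpha\in[0,\lambda)$ is a decay rate.

*Proof.* Write $\Lambda_{\mathcal I}=\sum_l\Lambda_{l,\mathcal I}s^l$. Make each arc between different hosts a scalar message, routed by a zero–one matrix $\hat L$, and apply its gain at the receiver. Acyclicity ensures well-posedness.

Node $i$ thereby obtains $u_l=(\Lambda_{l,\mathcal I}b_{\mathcal I})_i$ and forms $\sum_l s^l(s+\lambda)^{-k}u_l$. In observer canonical form this takes $k$ states per output. These states are not fed back into the messages.

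By (4), the initial state of the plant contributes $-(s+\lambda)^{-k}\Lambda_{\mathcal I}\cdot(x_{\mathcal I}(0),0,0)$, whose only pole is $-\lambda$. The remaining claims follow. ∎

### B. Exact Solvability Conditions

Let $\mathfrak C$ be the set of all components of all admissible configurations.

**Lemma 2.** Let $\Phi$ be $P$ or $P^{11}$, and suppose that $\Phi_{\mathcal C}$ is left invertible for every $\mathcal C\in\mathfrak C$. Then there are a realizable family $\Lambda_{\mathcal I}$ and a fixed nonzero polynomial $d$ such that

$$
\Lambda_{\mathcal I}(s)\Phi_{\mathcal I}(s)=d(s)I\qquad\text{for all }\mathcal I\in\mathfrak I.
$$

*Proof.* Choose a real $s_0$ at which all $\Phi_{\mathcal C}(s_0)$ have full column rank. For real parameters $\tau_{\mathcal C}$, set

$$
K_{\mathcal I}=\sum_{\mathcal C\in\mathfrak C,\ \mathcal C\subseteq\mathcal I}\tau_{\mathcal C}\,\Phi_{\mathcal C}(s_0)^{\mathsf T}.
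$$

Any two nodes of $\mathcal C$ are joined by a walk whose node set is exactly $\mathcal C$. A chain of unit gains along this walk has gain one if $\mathcal C\subseteq\mathcal I$ and zero otherwise. Hence $K_{\mathcal I}$ is realizable.

A strongly connected subset of $\mathcal I$ lies in one component. The square matrix $Q_{\mathcal I}=K_{\mathcal I}\Phi_{\mathcal I}$ is therefore block triangular, with diagonal blocks $K_{\mathcal C}\Phi_{\mathcal C}$.

For each $\mathcal C\in\mathfrak C$, $\det(K_{\mathcal C}\Phi_{\mathcal C}(s_0))$ is a nonzero polynomial in $\tau$, because it is positive when $\tau_{\mathcal C}=1$ and the other parameters vanish. Fix $\tau$ outside the zero sets of these finitely many polynomials. Then

$$
\prod_{\mathcal I\in\mathfrak I}\det(Q_{\mathcal I}(s)-tI)=d(s)-t\,\psi(s,t)
$$

with polynomials $d\neq0$ and $\psi$. The Cayley–Hamilton theorem gives $\psi(s,Q_{\mathcal I})Q_{\mathcal I}=dI$ for each $\mathcal I\in\mathfrak I$. Take $\Lambda_{\mathcal I}=\psi(s,Q_{\mathcal I})K_{\mathcal I}$. ∎

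**Theorem 1.** Let $\mathfrak I$ be any family of well-posed configurations.

1. Problem 1 is solvable if and only if $T_{\mathcal I}$ is left invertible for every $\mathcal I\in\mathfrak I$.
2. Problem 2 is solvable if and only if $T_{\mathcal C}$ is left invertible for every $\mathcal C\in\mathfrak C$.

A solvable problem has a solution with any prescribed decay rate.

*Proof.* 1) An attack with $T_{\mathcal I}a_{\mathcal I}=0$ cannot affect the residual, which proves necessity.

For sufficiency, apply Lemma 2 to $P^{11}$. Its hypothesis holds by well-posedness. By (5),

$$
[\,-P^{21}_{\mathcal I}\Lambda_{\mathcal I}\ \ \ dI\,]\,P_{\mathcal I}=[\,0\ \ 0\ \ dT_{\mathcal I}\,].
$$

The first factor is realizable and $dT_{\mathcal I}$ is left invertible, so Lemma 1 gives a solution.

2) If Problem 2 is solved, then $R^y_{\mathcal I}T_{\mathcal I}$ is block diagonal with one left invertible block per node. In a topological ordering of the components, $\hat L_{\mathcal I}$ is block triangular. So is $R^y_{\mathcal I}$, since it is formed from $\hat L_{\mathcal I}$ and block diagonal matrices by sums, products, and an inversion. Consequently

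$$
(R^y_{\mathcal I}T_{\mathcal I})_{\mathcal C\mathcal C}=(R^y_{\mathcal I})_{\mathcal C\mathcal C}\,T_{\mathcal C},
$$

and $T_{\mathcal C}$ is left invertible.

Conversely, apply Lemma 2 to $P$ and keep the rows of $\Lambda_{\mathcal I}$ corresponding to $a$. Lemma 1 gives $\epsilon_i=d(s)(s+\lambda)^{-k}a_i$. In both parts, $\lambda$ is arbitrary. ∎

The two conditions differ in general. Take a single edge $1\to2$ with $w_1=a_1$, $y_1=0$, and $y_2=(w_1,a_2)$. Every attack is detectable, but $R_1$ never learns of $a_1$.

Call $\mathcal I$ *reversible* if every edge of $\mathcal G_{\mathcal I}$ lies on a directed cycle of $\mathcal G_{\mathcal I}$. Then no edge joins different components, and $T_{\mathcal I}=\operatorname{diag}(T_{\mathcal C})$. All configurations of a bidirectional graph are reversible, which gives the following.

**Corollary 1.** If $\mathcal G$ is bidirectional, Problem 2 is solvable if and only if no admissible configuration has an undetectable attack.

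### C. Attack Isolation with Polynomial Complexity

The product over $\mathfrak I$ in Lemma 2 can have exponential degree. To avoid it, we let the network evaluate the adjugate for the current configuration only. Missing nodes leave zero blocks, which must be replaced by identity blocks. The following membership test, proved in the Appendix, makes this possible.

**Lemma 3.** For nodes $h$ and $j$, let $\pi_{hj}(\mathcal I)$ be zero if $j$ lies in the component of $h$, and one otherwise. This function is realizable from $h$ to $h$ with $O(N^7)$ arcs. A randomized polynomial-time construction gives schemes that are correct for all $h,j,\mathcal I$ simultaneously, with probability at least $1-2^{-N}$.

We also use the theorem of Mahajan and Vinay [12]. The determinant of a $\nu\times\nu$ matrix is the source-to-sink gain of an acyclic graph with $O(\nu^4)$ arcs, each labeled by a constant or a signed matrix entry. The graph depends only on $\nu$ and is constructible in polynomial time.

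**Theorem 2.** For every $\lambda>0$ there is a generator, independent of $\mathfrak I$, with the following properties.

1. $R_i$ has order $n\dim a_i$, so the total order is $nm$. The number of scalar messages is bounded by a universal polynomial in $\nu$.
2. In every well-posed reversible configuration with left invertible $T_{\mathcal I}$,
$$
\epsilon_i=\frac{d_{i,\mathcal I}(s)}{(s+\lambda)^n}\,a_i,\qquad i\in\mathcal I,
$$
where $d_{i,\mathcal I}$ is a nonzero scalar polynomial. Every $\alpha\in[0,\lambda)$ is a decay rate.
3. Given $P$, the generator is constructed with polynomially many arithmetic operations, by a randomized algorithm with failure probability at most $2^{1-N}$.

*Proof.* The coefficient of $s$ in $P$ has rank $n$, so every minor of $P$ has degree at most $n$. Thus at most $n2^N$ numbers $s$ cause some left invertible $P_{\mathcal C}$, $\mathcal C\subseteq\{1,\dots,N\}$, to lose rank. Choose $s_0$ different from all of them. A uniform choice from $\{0,\dots,n4^N\}$ fails with probability at most $2^{-N}$.

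Add a loop at every node of $\mathcal G_{\mathcal I}$, and let $\gamma_{ij}(\mathcal I)$ count the walks of length $N$ from $j$ to $i$. A layered scheme realizes $\gamma_{ij}$ with $O(N^3)$ arcs. It is positive if $j$ reaches $i$ within $\mathcal I$, and zero otherwise.

Fix a node $h\in\mathcal I$ with component $\mathcal C$. Using all rows $p$ and columns $q$ of $P$, define

$$
\Gamma_1=\operatorname{diag}(\gamma_{h,o(p)}),\qquad
\Gamma_2=\operatorname{diag}(\gamma_{o(q),h}),\qquad
\tilde P(s)=\Gamma_1P(s)\Gamma_2.
$$

If $\tilde P_{pq}\neq0$, then $h$, $o(q)$, and $o(p)$ lie on a closed walk. Hence $\tilde P$ vanishes outside the rows and columns of $\mathcal C$. On those rows and columns, $\Gamma_1$ and $\Gamma_2$ have positive diagonals. Set

$$
Q(s)=\tilde P(s_0)^{\mathsf T}\tilde P(s)+\operatorname{diag}(\pi_{h,o(q)}),\qquad
\Lambda^h(s)=S_h\operatorname{adj}(Q(s))\,\tilde P(s_0)^{\mathsf T}\Gamma_1,\tag{6}
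$$

where $S_h$ selects $a_h$ from $z$.

*Decoupling.* We have $Q=\operatorname{diag}(Q_{\mathcal C},I)$, and the columns of $\Lambda^h$ outside $\mathcal C$ vanish. Under the hypotheses of item 2, $P_{\mathcal I}$ is block diagonal over the components and $P_{\mathcal C}(s_0)$ has full column rank. Therefore $Q_{\mathcal C}(s_0)$ is positive definite. Restricting all factors to $\mathcal C$ gives

$$
\Lambda^hP_{\mathcal I}
=S_h\operatorname{adj}(Q_{\mathcal C})\,Q_{\mathcal C}\,\Gamma_2^{-1}
=\frac{\det Q_{\mathcal C}(s)}{\gamma_{hh}}\,S_h.
$$

The scalar factor is the required polynomial $d_{h,\mathcal I}$.

*Degree.* The matrix $Q$ is affine in $s$, and the coefficient of $s$ has rank at most $n$. Its minors, and hence $\Lambda^h$, have degree at most $n$.

*Size.* For fixed real $s$, the entry $\tilde P_{pq}(s)$ is realized along $h\rightsquigarrow o(q)\to o(p)\rightsquigarrow h$. With Lemma 3, each entry of $Q(s)$ is realizable from $h$ to $h$ with polynomially many arcs. Substituting these schemes into the graph of [12] realizes every cofactor. Thus each entry of $\Lambda^h(s)$ in column $p$ has a scheme of polynomial size from $o(p)$ to $h$.

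The coefficients of $\Lambda^h$ are fixed linear combinations of $\Lambda^h(0),\dots,\Lambda^h(n)$, so they have such schemes too. Stack the matrices $\Lambda^h$ and apply Lemma 1 with $k=n$. The only random choices are $s_0$ and those of Lemma 3. ∎

The design is modular: the matrices of $\Sigma_j$ and the $j$th block row of $L$ appear only in $R_j$. The polynomial bound has high degree, however, so we next seek smaller generators for well-conditioned networks.

### D. Scalable Design for Well-conditioned Networks

Fix $\alpha\ge0$ and put

$$
\zeta=\frac{s+\alpha-1}{s+\alpha+1},\qquad
\Omega=\operatorname{diag}\big((s+\alpha+1)^{-1}I,\ I,\ I\big).
$$

The set $\{\operatorname{Re}s\ge-\alpha\}\cup\{\infty\}$ corresponds to $|\zeta|\le1$. Since $(s+\alpha+1)^{-1}=(1-\zeta)/2$, the matrix $\Omega P$ is affine in $\zeta$.

For isolation, let $M(\zeta)=M_0+\zeta M_1=\beta^{-1}\Omega P$. For detection, delete the columns corresponding to $a$. Choose $\beta>0$ so that $\|M_0\|+\|M_1\|\le1$. This bound passes to every configuration. Put $f=\beta^{-1}\Omega b$.

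**Definition 2.** For $\kappa\geq1$, a well-posed configuration is *$\kappa$-regular* if $M_{\mathcal I}$ has a real rational left inverse $J$ with $\|J(\zeta)\|\le\kappa$ for $|\zeta|\le1$.

Such a $J$ is a centralized estimator designed with knowledge of $\mathcal I$. By the Smith form, it exists for some $\kappa$ exactly when $M_{\mathcal I}$ has full column rank on the closed disc. This has the following meaning.

- For detection, the network has no unobservable mode in $\operatorname{Re}s\ge-\alpha$. For $\alpha=0$ this is detectability.
- For isolation, $T_{\mathcal I}(\infty)$ and all $P_{\mathcal I}(s)$ with $\operatorname{Re}s\ge-\alpha$ have full column rank.

We now build an approximate inverse without knowing $J$, omitting the subscript $\mathcal I$. Let $k=\lceil10\kappa^2\rceil$, and define the $k\times(k+1)$ block matrix $H$ and the block row $\mathbf e$ by

$$
H=\begin{bmatrix}M_0&M_1&&\\&\ddots&\ddots&\\&&M_0&M_1\end{bmatrix},\qquad
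\mathbf e=[\,I\ \ 0\ \cdots\ 0\,].
$$

Let $\rho$ be the polynomial of degree $k$ given by

$$
\rho(\sin^2\theta)=\frac{\sin((2k+1)\theta)}{(2k+1)\sin\theta}.
$$

Since $\rho(0)=1$, we may write $\rho(t)=1-tg(t)$. Set

$$
[\,\Psi_0\ \cdots\ \Psi_{k-1}\,]=\mathbf e\,g(H^{\mathsf T}H)H^{\mathsf T},\qquad
\Psi=\sum_l\Psi_l\zeta^l,\qquad \Delta=I-\Psi M.\tag{7}
$$

**Lemma 4.** In every $\kappa$-regular configuration, $\|\Delta(\zeta)\|\le1/2$ for $|\zeta|\le1$.

*Proof.* The block row of coefficients of $\Delta$ is $\mathbf e\rho(H^{\mathsf T}H)$. On $[0,1]$ we have $|\rho(t)|\le1$ and $\sqrt t\,|\rho(t)|\le1/(2k+1)$. Since $\|H\|\le1$,

$$
\|\rho(H^{\mathsf T}H)\|\le1,\qquad \|H\rho(H^{\mathsf T}H)\|\le\frac1{2k+1}.
$$

Expand $J=\sum_lJ_l\zeta^l$. Parseval's identity gives $\sum_lJ_lJ_l^{\mathsf T}\preceq\kappa^2I$. Hence the block row $\mathbf J=[(1-l/k)J_l]_{l=0}^{k-1}$ has norm at most $\kappa$.

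From $JM=I$ we obtain $J_0M_0=I$ and $J_lM_0+J_{l-1}M_1=0$ for $l\geq1$. Therefore

$$
\mathbf JH-\mathbf e=\tfrac1k[\,0\ \ J_0M_1\ \cdots\ J_{k-1}M_1\,],
$$

which has norm at most $\kappa/k$. It follows that

$$
\|\mathbf e\rho(H^{\mathsf T}H)\|\le\frac\kappa k+\frac{\kappa}{2k+1}\le\frac{3\kappa}{2k}.
$$

For $|\zeta|\le1$, the block column $(\zeta^lI)_{l=0}^k$ has norm at most $\sqrt{k+1}$. Thus $\|\Delta(\zeta)\|^2\le 9\kappa^2(k+1)/(4k^2)\le99/400$. ∎

Feedback removes the approximation error. The proposed generator is

$$
\hat z=\Delta\hat z+\Psi f,\qquad
\epsilon=\begin{cases}f-M\hat z&\text{for detection},\\ \text{the $a$-part of }\hat z&\text{for isolation}.\end{cases}\tag{8}
$$

**Theorem 3.** Let $\mathcal G$ be bidirectional, and let every $\mathcal I\in\mathfrak I$ be $\kappa$-regular for the task considered. Then (8) has an implementation (3) with decay rate $\alpha$ and the following properties.

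1. The detection version solves Problem 1 if every $T_{\mathcal I}$ is left invertible.
2. The isolation version solves Problem 2, with $\epsilon_i=a_i$.
3. $R_i$ has order $O(\kappa^2\nu_i)$, and the link between $i$ and $j$ carries $O(\kappa^4(\nu_i+\nu_j))$ scalar messages. The constants are absolute.
4. $R_i$ depends only on $\Sigma_i$, the $i$th block row of $L$, the dimensions of its neighbors, and $(\alpha,\beta,\kappa)$.

*Proof.* *Implementation.* Node $i$ forms $f_i$ and the signals $\zeta^lf_i$ and $\zeta^l\hat z_i$, $l\le k$, with $O(k\nu_i)$ first-order filters. By (7) and Horner's rule, evaluating (8) takes $O(k)$ multiplications by $H$ or $H^{\mathsf T}$.

For $H$, each node receives its neighbors' operands and applies its own rows of $M$. For $H^{\mathsf T}$, it applies the transposes of its own rows and sends the results back. Each multiplication uses $O(k(\nu_i+\nu_j))$ scalars per link. Separation replaces $H$ by $H_{\mathcal I}$.

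Each $R_i$ must also be well-posed by itself. With its incoming messages set to zero, its algebraic loop has gain $\Delta_{\{i\}}(1)$. If $I-\Delta_{\{i\}}(1)$ is singular, add to the equation for $\hat z_i$ the term

$$
\eta\prod_{j\text{ adjacent to }i}\big(1-\mathbb 1[j\in\mathcal I]\big)\,\hat z_i,
$$

with $\eta$ chosen so that $(1-\eta)I-\Delta_{\{i\}}(1)$ is nonsingular. Each factor is realized by subtracting an echo from $j$.

This term vanishes in all $\kappa$-regular configurations. Otherwise $i$ would have no neighbor in $\mathcal I$, so $\Delta_{\{i\}}(1)$ would be a diagonal block of $\Delta_{\mathcal I}(1)$ with eigenvalue one, contrary to Lemma 4. This proves items 3 and 4.

*Stability.* Given $\hat z$, the messages are determined acyclically. By Lemma 4, $I-\Delta$ is nonsingular on the closed disc, including $\zeta=1$. The interconnection is therefore well-posed. Its eigenvalues are among the filter pole $-\alpha-1$ and the zeros of $\det(I-\Delta(\zeta(s)))$, all of which lie in $\operatorname{Re}s<-\alpha$.

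*Residuals.* We have $\hat z=(\Psi M)^{-1}\Psi f$. In the isolation version, $f=Mz$ from zero initial states, so $\hat z=z$.

In the detection version, $a=0$ gives $f=M\cdot(x,w)$ and hence $\epsilon=0$. Conversely, $\epsilon=0$ means that $\hat z$ satisfies the attack-free plant equations with the observed $y$ and $r$. Then $T_{\mathcal I}a=0$, so $a=0$.

Finally, by (4), an initial state of the plant perturbs these identities for $f$ by a multiple of $e^{-(\alpha+1)t}$. The decay rate follows. ∎

No $\kappa$ valid for all networks is claimed. Theorem 3 says that network growth increases the local cost only through this condition number and the number of neighbors.

*Remark 1.* If $y_i=C_ix_i$ for all $i$, then $\dot y_i$ is also an output of the form (2) and may be appended to $y_i$. If the augmented plant is $\kappa$-regular, feed its generator with $(y_i,\dot y_i,r_i)/(s+\lambda)$, where $\lambda>\alpha$. These signals come from proper local filters. The result is $\epsilon_i=a_i/(s+\lambda)$, with decay rate $\alpha$.

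## IV. Lower Bounds on Generator Order

The following bounds hold for all message dimensions.

**Theorem 4.** For each $N\ge3$ there are networks, with one scalar attack per node, that have the following properties.

1. A bidirectional network with $n=m=N$ is stable and has left invertible $T_{\mathcal I}$ in every configuration. Every stable isolating generator has order at least $nm$, even if it is centralized and serves only the full configuration.
2. A network with $n=1$ and one one-way link is stable in every configuration. Problem 2 is solvable for the family of all configurations, but every solution has order at least $2^{N-2}$.
3. An unstable network with $n=1$ and one one-way link is observable in every admissible configuration. Problem 1 is solvable, but every solution has order at least $2^{N-2}$.

*Proof.* 1) With indices modulo $N$, take $w_i=x_i$ and

$$
\dot x_i=-x_i+v_i+r_i+a_i,\qquad y_i=-2x_i+r_i+a_i,\qquad v_i=\tfrac12w_{i-1}+\tfrac14w_{i+1}.
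$$

All configurations are stable by diagonal dominance, and $T_{\mathcal I}(\infty)=I$. The full state matrix $\bar A$ is circulant. Its eigenvalues

$$
\mu_l=-1+\tfrac34\cos(2\pi l/N)-\tfrac{\mathrm j}4\sin(2\pi l/N),\qquad l=0,\dots,N-1,
$$

are distinct, and its Fourier eigenvectors $u_l$ have no zero entry. Since $T=I-2(sI-\bar A)^{-1}$, we have $T(\mu_l+2)u_l=0$, where $\operatorname{Re}(\mu_l+2)>0$.

Isolation requires $R^yT=\operatorname{diag}(d_i)$ with nonzero columns $d_i$. Stability of $R^y$ forces $d_i(\mu_l+2)=0$ for all $i$ and $l$. Each $d_i$ thus has McMillan degree at least $N$. Insensitivity to $r$ requires $R^r=-\operatorname{diag}(d_i)$, whose degree is at least $N^2$.

2) Let node 1 be

$$
\dot x_1=-x_1+a_1,\qquad w_1=x_1,\qquad y_1=a_1-2x_1-v_1,\qquad v_1=\sum_{j=2}^{N-1}2^{1-j}w_j.
$$

For $1<j<N$, let $w_j=v_j=w_1$ and $y_j=a_j$. Let $v_N=w_1$ and $y_N=a_N+v_N$. Use only the physical links, so that node $N$ has no outgoing edge. When $1,N\in\mathcal I$,

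$$
y_1=\frac{s-1-\theta_{\mathcal I}}{s+1}a_1,\qquad
y_N=a_N+\frac{a_1}{s+1},\qquad
\theta_{\mathcal I}=\sum_{j\in\mathcal I\setminus\{1,N\}}2^{1-j}.
$$

Every $T_{\mathcal C}$ is diagonal and nonsingular, so Theorem 1 gives solvability.

In any solution, the transfer matrix $\varphi$ from $y_N$ to $\epsilon_N$ is independent of $\mathcal I$, because node $N$ sends no messages to other nodes. It is nonzero because $a_N$ must be detected. Decoupling $a_1$ requires

$$
(s-1-\theta_{\mathcal I})(R^y_{\mathcal I})_{N1}+\varphi=0.
$$

By stability, $\varphi$ vanishes at the $2^{N-2}$ distinct points $1+\theta_{\mathcal I}$. Its degree is at least that number.

3) In the preceding network, change node 1 to $\dot x_1=x_1+v_1+r_1$, $w_1=x_1$, $y_1=a_1$. Admit the configurations containing $1$ and $N$. The state is observed through $y_N$, and $T_{\mathcal I}=I$, so Theorem 1 gives solvability.

Again $\varphi\ne0$, since $a_N$ can affect only $\epsilon_N$. Insensitivity to $r_1$ gives $(R^r_{\mathcal I})_{N1}=-\varphi/(s-1-\theta_{\mathcal I})$. Stability forces the same $2^{N-2}$ zeros. ∎

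The ring in item 1 violates (1) at every node, yet Theorem 2 isolates its attacks in all configurations. It does so with no more states than a centralized generator needs for the full configuration alone. In item 2, adding the single communication link $N\to1$ lowers the required order from at least $2^{N-2}$ to at most $N$, by Theorem 2.

## V. Application to a Distribution Network

Consider the low-voltage network of [1, Sec. IV], with two-way communication between interacting segments. Suppose that the voltage reference of every inverter can be attacked:

$$
\mathrm T_k\dot{\mathrm q}_k=-\mathrm q_k+\mathrm K_k(\bar{\mathrm v}_k^2+a_k-\mathrm v_k^2),\qquad \mathrm T_k,\mathrm K_k>0.
$$

The reactive powers $\mathrm q_k$ are the states and the measurements. Then $G_{y_ia_i}$ is square, so (1) would require $G_{y_iv_i}=0$. This fails whenever an inverter responds to the voltage of an upstream segment.

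Now append $\dot{\mathrm q}$ as in Remark 1, and suppose that $M_{\mathcal I}(\zeta)z=0$ in a well-posed configuration. The rows of $\mathrm q$ give $x=0$. Since $Z=0$, well-posedness gives $w=0$. The rows of $\dot{\mathrm q}$ then give $\operatorname{diag}(\mathrm K_k/\mathrm T_k)a=0$.

Thus $M_{\mathcal I}$ has full column rank everywhere. Theorem 3 isolates simultaneous attacks on any set of inverters, with any prescribed decay rate and no additional sensors.

## VI. Conclusion

Under separation-based reconfiguration, detection requires exactly the absence of undetectable attacks, and isolation requires exactly the same property for each strongly connected component. With bidirectional communication, $nm$ states and polynomially many messages suffice, and this order is optimal in the worst case. One-way communication can force exponential order.

The results assume exact models and instantaneous messages. We have not analyzed noise or numerical sensitivity, which may be severe for the adjugate construction, and the message bounds are not claimed to be optimal.

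## Appendix: Proof of Lemma 3

We use the following lemma of [13]. Give the elements of an $N$-element set independent uniform weights in $\{1,\dots,2N\}$. Then any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$.

Set $\pi_{hh}=0$, and let $j\neq h$. For $l=1,\dots,10N$, draw two independent weight assignments on the nodes, one for outward walks and one for return walks. The weight of a walk is the sum of the weights of the nodes it enters. Let $c_{l,t}(\mathcal I)$ count the pairs of walks $h\rightsquigarrow j$ and $j\rightsquigarrow h$ in $\mathcal G_{\mathcal I}$ with total weight $t$.

For $t\le4N^2$, this count is realized by a scheme whose vertices record the current node, the accumulated weight, and whether the walk is outward or returning. The switch to the return walk is allowed only at $j$. Positive weights make the scheme acyclic, and it has $O(N^4)$ arcs. Hence

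$$
\prod_{l=1}^{10N}\ \prod_{t=1}^{4N^2}\big(1-c_{l,t}(\mathcal I)\big)\tag{9}
$$

is realizable with $O(N^7)$ arcs. If $j$ is outside the component of $h$, all counts vanish and (9) equals one.

Suppose that $j$ is inside. Apply the lemma to the node sets of the paths from $h$ to $j$. A walk of minimum weight is a path, and no edge skips forward along it. Such a path is determined by its node set. The minimum-weight outward walk is therefore unique with probability at least $1/2$. The same holds independently for the return walk.

When both are unique, $c_{l,t}=1$ at the minimum total weight $t\le4N^2$, and (9) vanishes. The probability that this occurs for no $l$ is at most $(3/4)^{10N}<16^{-N}$. There are at most $N^22^N\le8^N$ triples $(h,j,\mathcal I)$, so a union bound completes the proof. ∎
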